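# On the critical tail index for consistency of Gaussian Support Vector Machines on an interval

Claude

*Autonomous unpublished manuscript*

A support vector machine (SVM) with a shifted Lipschitz loss is well defined whatever the tails of the output $Y$. We determine how heavy these tails may be if the SVM is also to converge to its target. We consider a Gaussian kernel of fixed width on an interval, a convex Lipschitz distance-based loss that vanishes only at zero, and deterministic regularization parameters with $\lambda_n\to0$ and $\lambda_n^2n\to\infty$.

For a uniformly distributed input, the bound $\mathrm P(|Y|>t)=O(t^{-\alpha})$ guarantees convergence in probability to the set of optimal predictions if and only if $\alpha>2/3$. No smoothness of the conditional distribution is needed, and the shifted Bayes risk may equal $-\infty$. For Beta$(b,b)$ inputs with $b\ge1/2$, the critical index is $2b/(2b+1)$. Sharpness is shown by explicit examples with Pareto or stable outputs, for which we find the exact order of the error. These examples also show that a moment-free consistency theorem for kernel quantile regression, stated by Christmann, Van Messem and Steinwart, needs an additional hypothesis.

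AMS subject classifications: Primary 62G08; secondary 62G20, 62G32, 62G35, 41A10.

## 1. INTRODUCTION

In nonparametric regression one observes $n$ independent copies of a pair $(X,Y)$ with unknown distribution $\mathrm P$ on $\mathcal X\times\mathbb R$, and estimates a location characteristic of $Y$ given $X=x$. The characteristic is selected by a *distance-based loss* $L(y,t)=\psi(y-t)$. For instance, the *pinball loss*

$$\psi_\tau(r):=\max\{\tau r,(\tau-1)r\},\qquad 0<\tau<1,$$

selects the conditional $\tau$-quantile.

If $Y$ has no first moment, the expected loss of every bounded predictor is infinite. Christmann, Van Messem and Steinwart [2009] removed this obstacle for SVMs by a device of Huber [1967]. They use the *shifted loss* and its risk,

$$L^\star(y,t):=L(y,t)-L(y,0),\qquad \mathcal R_{L^\star,\mathrm P}(f):=\mathbb E_{\mathrm P}L^\star(Y,f(X)).$$

Let $\psi$ be convex and Lipschitz, and let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of a bounded kernel. They prove that

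$$f_{\mathrm P,\lambda}:=\arg\min_{f\in\mathcal H}\ \mathcal R_{L^\star,\mathrm P}(f)+\lambda\|f\|_{\mathcal H}^2$$

exists and is unique for every $\mathrm P$ and $\lambda>0$. Inserting the empirical distribution $\mathrm D$ of the sample gives the usual estimator $f_{\mathrm D,\lambda}$.

Write $\mu$ for the distribution of $X$, and $\mathcal M(x)$ for the set of minimizers of $t\mapsto\int L^\star(y,t)\,d\mathrm P(y|x)$. We call the SVM *consistent for* $\mathrm P$ if

$$\int\min\big\{1,\operatorname{dist}(f_{\mathrm D,\lambda_n}(x),\mathcal M(x))\big\}\,d\mu(x)\to0\tag{1}$$

in probability. Theorem 9 of Christmann *et al.* [2009] asserts (1) for the pinball loss and every $\mathrm P$ with unique conditional quantiles, provided that $\mathcal H$ is rich enough, $\lambda_n\to0$ and $\lambda_n^2n\to\infty$. Its proof deduces (1) from convergence of the risks to the Bayes risk $\mathcal R^*_{L^\star,\mathrm P}$.

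That deduction needs $\mathcal R^*_{L^\star,\mathrm P}>-\infty$. In the model $Y=g(X)+\xi$ with independent noise $\xi$, this means $\mathbb E|g(X)|<\infty$. The argument therefore allows heavy-tailed noise, but it says nothing when a non-integrable tail of $Y$ is explained by $X$. Later work with the shifted pinball loss assumes an integrable conditional quantile: see Köhler [2023, Section 3.2] on $L_1$-consistency and Leroux *et al.* [2026, Proposition 2.1]. We know of no published consistency proof for a Gaussian SVM with $\mathcal R^*_{L^\star,\mathrm P}=-\infty$.

This paper locates the exact boundary for the Gaussian kernel on an interval. For a uniform input, **the critical tail index is $2/3$**. In particular, the SVM is consistent for every joint distribution in which $X$ is uniform and $Y$ is Cauchy. On the other hand, let $X$ be uniform on $[-1,1]$, let $Y=(1-X)^{-2}+\xi$, and take $\lambda_n=n^{-1/3}$. Then the prediction at a typical input has absolute value of exact order $\log n/\log\log n$.

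The closest results that we know are in approximation theory.

- Brown and Lucier [1994] extend best $L_1$ polynomial approximation to $L_p$, $p<1$, and show that it is near best there. Their degree is fixed, whereas the effective degree of an SVM tends to infinity.
- Nakatsukasa and Townsend [2021] study how the error of best $L_1$ polynomial approximation localizes, for continuous functions and for corruptions of very small support.
- For the squared loss, Pollard [1947] found the exponent $4/3$ for mean convergence of Legendre series. Our $2/3$ is a nonlinear counterpart: in both cases the critical power of the loss is $2/3$.

Section 2 states our assumptions and reduces the problem to a question about polynomials. Section 3 gives the consistency theorem and the matching examples, and Section 4 discusses their scope. The Appendix holds the auxiliary facts and all proofs.

## 2. GAUSSIAN SVMS WITH SHIFTED LOSS FUNCTIONS

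The following conditions are in force throughout.

**Assumption 1.**

i) $\mathcal X=[-1,1]$, and $\mu$ has the density $m(x)(1-x^2)^{b-1}$, where $b\ge1/2$ and $m\in C^1[-1,1]$ is strictly positive.

ii) $\mathcal H$ is the RKHS of $k(x,x')=\exp(-\gamma^{-2}(x-x')^2)$ for a fixed $\gamma>0$.

iii) $L(y,t)=\psi(y-t)$, where $\psi\ge0$ is convex, Lipschitz, and vanishes exactly at $0$.

iv) $(\lambda_n)$ is a deterministic sequence in $(0,1]$ with $\lambda_n\to0$ and $\lambda_n^2n\to\infty$.

The uniform distribution has $b=1$. Condition iii) covers the pinball loss, Huber's loss and the logistic loss for regression. We put

$$\alpha^*:=\frac{2b}{2b+1},\qquad q_u(x):=\inf\{t:\mathrm P(Y\le t\,|x)\ge u\},\quad 0<u<1.$$

Tails will be measured by the condition

$$\int|q_u|^s\,d\mu<\infty\qquad\text{for all }u\in(0,1).\tag{Q$_s$}$$

It follows from $\mathbb E|Y|^s<\infty$, because $\min\{u,1-u\}\,|q_u(x)|^s\le\mathbb E(|Y|^s\,|x)$.

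The first two propositions allow us to work with the pinball loss and with $\mathrm P$ in place of $\mathrm D$. The second is contained in the proof of Theorem 8 of Christmann *et al.* [2009].

**Proposition 2.** *There are $c>0$, $\tau\in(0,1)$ and a random variable $Z$ independent of $(X,Y)$ with the following properties.*

i) *The SVM $f_{\mathrm P,\lambda}$ is the $\tau$-pinball SVM with parameter $\lambda/c$ for the distribution of $(X,Y+Z)$.*

ii) *$\mathcal M(x)$ is the set of $\tau$-quantiles of $Y+Z$ given $X=x$.*

iii) *If $(X,Y)$ satisfies* (Q$_s$), *so does $(X,Y+Z)$.*

**Proposition 3.** *We have $\|f_{\mathrm D,\lambda_n}-f_{\mathrm P,\lambda_n}\|_\infty\to0$ in probability. The convergence is almost sure if $\lambda_n^{2+\delta}n\to\infty$ for some $\delta>0$.*

For the rest of this section let $\psi=\psi_\tau$ and $f=f_{\mathrm P,\lambda}$. The representer theorem of Christmann *et al.* [2009, Theorem 7] provides a bounded measurable $\bar h(x,y)\in\partial L^\star(y,f(x))$ with $2\lambda f=-\mathbb E_{\mathrm P}\,\bar h(X,Y)k(\cdot,X)$. Hence $h(x):=-\int\bar h(x,y)\,d\mathrm P(y|x)$ satisfies

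$$2\lambda\langle f,v\rangle_{\mathcal H}=\int hv\,d\mu\quad(v\in\mathcal H),\qquad \mathrm P(Y<f(x)\,|x)\le\tau-h(x)\le\mathrm P(Y\le f(x)\,|x).\tag{2}$$

In particular $|h|\le1$, and

$$f>q_u\ \Rightarrow\ \tau-h\ge u,\qquad\quad f<q_u\ \Rightarrow\ \tau-h<u.\tag{3}$$

With $\tau_0:=\min\{\tau,1-\tau\}/2$ and $G_0:=|q_{\tau/2}|+|q_{(1+\tau)/2}|$, it follows that

$$hf\le-\tau_0|f|+2\min\{G_0,|f|\}.\tag{4}$$

Let $w(x):=\exp(-x^2/\gamma^2)$, and let $T_j(\cos\theta)=\cos j\theta$ be the Chebyshev polynomials. We write

$$F:=f/w=\sum_{j\ge0}c_jT_j,\qquad \ell(v):=\int hwv\,d\mu,\qquad \ell_j:=\ell(T_j).$$

Then $|c_j|\le2\|F\|_\infty$ and $|\ell_j|\le1$. By (2),

$$E:=2\lambda\|f\|^2_{\mathcal H}=\int hf\,d\mu=\sum_jc_j\ell_j .$$

Finally, define the *effective degree*

$$N=N(\lambda):=\max\{j:\lambda\Lambda_j\le1\},\qquad\Lambda_j:=(2\gamma^2)^jj!\,.$$

By Stirling's formula, $N(\lambda)\sim\log(1/\lambda)/\log\log(1/\lambda)$ as $\lambda\to0$.

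The next result says that $F$ has almost no frequencies above $N$, and $\ell$ has almost none below $N$. The two overlap in a window of bounded width. Positive constants $c,C$ never depend on $\lambda$.

**Proposition 4.** *Suppose that $\mu(G_0>t)=O(t^{-\alpha})$ for some $\alpha\in(0,1)$. Then the following statements hold for all sufficiently small $\lambda$.*

i) *For all $j$, we have $|c_j|\le C\sqrt{E/(\lambda\Lambda_j)}$ and $|\ell_j|\le C\sqrt{E\lambda\Lambda_j}$.*

ii) *We have $\|F\|_\infty\le CN^{2b/\alpha}$ and $\int|f|\,d\mu\le CN^{2b/\alpha-2b}$.*

iii) *For each $A>0$ there is an integer $K\ge1$, independent of $\lambda$, such that for small $\lambda$*

$$\sum_{j>N+K}j^2|c_j|+\sum_{j\le N-K}|\ell_j|\le N^{-A}.$$

Gaussian kernel methods are known to become polynomial methods as $\gamma\to\infty$; see Driscoll and Fornberg [2002]. In Proposition 4, by contrast, the width is fixed.

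## 3. MAIN RESULTS

We begin with the positive statement. The conditional distribution may depend on $x$ in any measurable way.

**Theorem 5** (Consistency)**.** *Under Assumption 1, suppose that* (Q$_s$) *holds for some $s>\alpha^*$; it is enough that $\mathbb E|Y|^s<\infty$. Then* (1) *holds in probability. It holds almost surely if $\lambda_n^{2+\delta}n\to\infty$ for some $\delta>0$.*

Every function in $\mathcal H$ may have infinite excess risk here, so the proof cannot compare risks. It tests equation (2) with a function built from $f$ and a weight that is small where the conditional quantiles are large. The weight is the real part of an analytic function, which keeps the test function within the frequency range of $f$.

The next theorem shows that the exponent cannot be lowered, even for monotone signals that are smooth in the open interval.

**Theorem 6** (Exact order of the error)**.** *Under Assumption 1, let $Y=g(X)+\xi$, where $\xi$ is independent of $X$ and has any distribution, possibly degenerate. Let $g\in C^1(-1,1)$ and $a\ge b+1/2$. Suppose that $(1-x^2)^{a+1}g'(x)$ has finite limits at $1$ and $-1$, not both zero.*

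*Then, for every measurable $f_0:\mathcal X\to\mathbb R$ and every $\delta>0$, there is $t>1$ such that, with probability tending to one,*

$$\mu\left\{x:\ \frac1t\le\frac{|f_{\mathrm D,\lambda_n}(x)-f_0(x)|}{N(\lambda_n)^{2a-2b-1}}\le t\right\}\ge1-\delta.\tag{5}$$

If $a>b+1/2$, the absolute values of the predictions thus tend to infinity in probability on the whole interval. If $a=b+1/2$, they remain bounded in probability but converge to no function. If $0<a<b+1/2$, Theorem 5 applies, since $g\in L_s(\mu)$ for $s<b/a$.

**Corollary 7** (Critical tail index)**.** *Fix $\mu$, $k$, $L$ and $(\lambda_n)$ as in Assumption 1, and consider distributions $\mathrm P$ with input distribution $\mu$. For $\alpha>0$ the following are equivalent.*

i) $\alpha>2b/(2b+1)$.

ii) *The SVM is consistent for every $\mathrm P$ with $\mathrm P(|Y|>t)=O(t^{-\alpha})$.*

iii) *The SVM is consistent for every $\mathrm P$ with the Pareto marginal $\mathrm P(Y>t)=t^{-\alpha}$, $t\ge1$.*

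*If $\alpha<2$, the Pareto law in* iii) *may be replaced by a symmetric $\alpha$-stable law.*

**Remark 8.** Let $X$ be uniform, let $Y=(1-X)^{-1/\alpha}+\xi$ with standard normal noise, and take $\lambda_n=n^{-\beta}$ with $0<\beta<1/2$. The pinball SVM is consistent if $\alpha>2/3$. For $\alpha\le2/3$, its error has exact order

$$(\log n/\log\log n)^{2/\alpha-3}$$

in the sense of (5). All hypotheses of Theorem 9 of Christmann *et al.* [2009] hold in this example, so that theorem is false as stated. There is no conflict with their result on risk consistency, because the risks tend to $\mathcal R^*_{L^\star,\mathrm P}=-\infty$.

## 4. DISCUSSION

Under Assumption 1, the tails of independent additive noise play no role in the threshold, whereas the tails of the conditional quantiles decide it. The critical index does not depend on the loss, the kernel width or the regularization sequence. It depends only on how fast the input density vanishes at the boundary. Since $\alpha^*\to1$ as $b\to\infty$, no tail index below $1$ is sufficient for all input distributions.

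The failure in Theorem 6 is compatible with the robustness bounds of Christmann *et al.* [2009], which concern a fixed $\lambda$. As $\lambda$ decreases, the SVM resolves more of the singularity, and the resulting oscillation spreads over the interval. For quantile regression there is a simple remedy: estimate the quantile of $\arctan Y$, which is bounded, and transform back.

Three questions are not settled here. *(i)* At the critical index we show that the tail bound $O(t^{-\alpha^*})$ is insufficient. We do not decide whether the slightly stronger condition $\mathbb E|Y|^{\alpha^*}<\infty$ suffices. *(ii)* The proofs use one complex variable and do not give the critical index for multivariate inputs. *(iii)* Widths that vary with $n$, and data-dependent choices of $\lambda$, are not covered.

## APPENDIX: MATHEMATICAL FACTS AND PROOFS

### A.1 Mathematical prerequisites

We identify a function of $x\in[-1,1]$ with an even function of $\theta\in\mathbb T=\mathbb R/2\pi\mathbb Z$ through $x=\cos\theta$. Put

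$$\sigma:=|\sin\theta|=\sqrt{1-x^2},\qquad\kappa:=2b-1\ge0.$$

Integrals without a displayed measure are Lebesgue integrals over $\mathbb T$, so that $\int v\,d\mu=\frac12\int vm\sigma^\kappa$. Convolutions are taken with respect to $d\theta/2\pi$, and $|t|$ is the distance from $t\in\mathbb T$ to $0$. Until the proof of Theorem 6, primes on functions on $\mathbb T$ denote derivatives in $\theta$.

#### A.1.1 Some facts on trigonometric polynomials

For $R\ge1$ let $\omega_R(t):=R(1+R|t|)^{-\kappa-5}$. If $\eta\in C_c^\infty(\mathbb R)$ and $j_0\in\mathbb Z$, Poisson summation gives

$$\Big|\sum_{j\in\mathbb Z}\eta\big((j-j_0)/R\big)e^{ijt}\Big|\le C_\eta\,\omega_R(t).\tag{6}$$

Given an integer $M\ge1$, we call the intervals $[j\pi/M,(j+1)\pi/M)$ *cells*. A set is *$\varepsilon$-sparse* if it occupies at most the fraction $\varepsilon$ of each cell. For a trigonometric polynomial $p$, let $p^\sharp(\theta)$ be the supremum of $|p|+|p'|/M$ over the cell containing $\theta$.

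In the next two lemmas, $p$ is a real trigonometric polynomial of degree at most $M$. The function $\phi>0$ satisfies $\phi(\theta+t)\le C_0(1+M|t|)^2\phi(\theta)$, and

$$W:=\phi\cdot(\sigma+1/M)^\kappa.\tag{7}$$

The constants depend only on $C_0$ and $\kappa$. Inequalities like those of Lemma 9 are standard; compare Mastroianni and Totik [2000].

**Lemma 9** (Weighted polynomial inequalities)**.**

i) *If $B$ is $\varepsilon$-sparse, $0<\varepsilon\le1$, then $\int_Bp^\sharp W\le C\varepsilon\int|p|W$.*

ii) $\int|p|W\le C\int|p|\phi\sigma^\kappa$.

iii) $\|p\|_\infty\le CM^{2b}\int|p|\sigma^\kappa$.

*Proof.* Choose $\eta\in C_c^\infty$ equal to $1$ on $[-1,1]$. Applying (6) to $\eta(y)$ and $y\eta(y)$ gives $p^\sharp\le C|p|*\omega_M$. Since

$$W(\theta+t)\le C(1+M|t|)^{\kappa+2}W(\theta),$$

we have $W*\omega_M\le CW$. Therefore $\int p^\sharp W\le C\int|p|W$. On each cell $p^\sharp$ is constant and $W$ varies by a bounded factor, which proves i).

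The set $\{\sigma<\varepsilon/M\}$ is $\varepsilon$-sparse. For a small fixed $\varepsilon$ it carries at most half of $\int|p|W$, and outside it $W\le C\phi\sigma^\kappa$. This proves ii).

Finally, $\|p\|_\infty\le CM\int|p|\le CM^{\kappa+1}\int|p|(\sigma+1/M)^\kappa$. Now apply ii) with $\phi=1$. □

**Lemma 10** (Variation near the zeros)**.** *If $v\ge0$ is integrable and $1/\varepsilon\in\mathbb N$, then*

$$\frac1M\int_{\{|p|\le v\}}|p'|W\le\frac{C\varepsilon}M\int|p'|W+\frac C{\varepsilon^2}\int vW.$$

*Proof.* For a cell $I$, let $t_I$ be $1/\varepsilon$ times the mean of $v$ over $I$. The union of the sets $I\cap\{v>t_I\}$ is $\varepsilon$-sparse. By Lemma 9 i) for $p'$, its contribution is bounded by the first term on the right.

It remains to integrate over the sets $I\cap\{|p|\le t_I\}$. Split $I$ into $1/\varepsilon$ equal intervals. On an interval containing a zero of $p'$ we have $|p'|\le\pi\varepsilon(p')^\sharp$, so these intervals also contribute at most the first term.

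On each remaining interval $p$ is monotone, so the integral of $|p'|1_{\{|p|\le t_I\}}$ over it is at most $2t_I$. Within $I$, these intervals contribute at most

$$\frac{2t_I}{\varepsilon M}\sup_IW\le\frac{C}{\varepsilon^{2}}\int_IvW.\qquad\square$$

#### A.1.2 Some facts on analytic functions

The following weights are of the kind introduced by Helson and Szegő [1960]. The use of a fractional power of a Herglotz integral comes from the classical proof of Kolmogorov's inequality for conjugate functions; see Zygmund [1959, Chapter VII].

**Lemma 11** (Analytic weights)**.** *Let $V\ge1$ be even and integrable, and let $0<r<1$. There is a function $\phi_\infty$ with $0<\phi_\infty\le V^{-r}$ almost everywhere, and for each integer $J\ge2$ there are real polynomials*

$$\phi=\sum_{l=0}^J\beta_l\cos l\theta,\qquad\tilde\phi=\sum_{l=0}^J\beta_l\sin l\theta,$$

*such that the following hold with $C=C(r)$.*

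i) *$0<\phi\le1$ and $|\beta_l|\le2\beta_0\le2$. Moreover, $\phi\to\phi_\infty$ in $L_1(\mathbb T)$ as $J\to\infty$.*

ii) $\phi(\theta+t)\le C(1+J|t|)^2\phi(\theta)$.

iii) *$|\tilde\phi'|\le CJ\phi$ and $|\tilde\phi|\le C\min\{1,J\sigma\}\,\phi$.*

iv) $\phi(\theta)\le C\big(J\int_{|t|\le\pi/J}V(\theta+t)\,dt\big)^{-r}$.

*Proof.* On the unit disc define

$$\Psi(z):=\frac1{2\pi}\int\frac{e^{it}+z}{e^{it}-z}\,V(t)\,dt.$$

Its real part is the Poisson integral of $V$ and is at least $1$. Thus $\Psi^{-r}$ is analytic, is bounded by $1$, and has argument in $[-r\pi/2,r\pi/2]$. Its Taylor coefficients are real because $V$ is even. Its boundary values $\phi_\infty+i\tilde\phi_\infty$ are nonzero almost everywhere. Consequently

$$0<\phi_\infty\le V^{-r},\qquad|\tilde\phi_\infty|\le\tan(r\pi/2)\,\phi_\infty.$$

Let $\Pi$ be the Poisson kernel at radius $1-1/J$. Then $\Pi(t)\asymp J(1+J|t|)^{-2}$ and $|\Pi'|\le CJ\Pi$. Let $Q$ be the convolution of $\Pi$ with the Fejér kernel of degree $J$.

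The Fejér kernel is at most $C\Pi$, and $\Pi*\Pi\le C\Pi$, so $Q\le C\Pi$. The Fejér kernel also has mass at least $c$ on $\{|t|\le1/J\}$, so $Q\ge c\Pi$. In addition, $|Q'|\le CJQ$.

Set $\phi:=Q*\phi_\infty$ and $\tilde\phi:=Q*\tilde\phi_\infty$. The properties of $Q$ give i), ii), $|\tilde\phi|\le C\phi$ and $|\tilde\phi'|\le CJ\phi$. Since $\tilde\phi(0)=\tilde\phi(\pi)=0$, integrating the last bound and using ii) gives $|\tilde\phi|\le CJ\sigma\phi$ wherever $J\sigma\le1$. Finally,

$$\phi\le C\,\Pi*\phi_\infty=C\operatorname{Re}\Psi^{-r}\big((1-1/J)e^{i\theta}\big)\le C(\Pi*V)^{-r},$$

which implies iv). □

**Lemma 12** (Leading coefficients)**.** *Let $M>2K$, and let $v=\sum_{j=0}^Md_jT_j$ satisfy $\max_{M-2K\le j\le M}|d_j|=1$. With constants depending only on $K$ and $\mu$,*

$$\int\sigma^2|v|\,d\mu\ge c,\qquad\int\log^+\frac1{|v|}\,d\mu\le C+C\int\sigma^2|v|\,d\mu.$$

*Proof.* The polynomial $z^Mv((z+1/z)/2)$ has a coefficient of modulus $1/2$ in some degree at most $2K$. By Cauchy's estimate, its modulus is at least $2^{-2K-1}$ at some $z_0$ with $|z_0|=1/2$.

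Let $\pi_0$ be harmonic measure at $z_0$. Its density with respect to $d\theta/2\pi$ lies in $[1/3,3]$. Subharmonicity gives

$$\int\log|v|\,d\pi_0\ge-(2K+1)\log2.$$

As $\log\sigma$ is integrable, Jensen's inequality yields $\int|v|\sigma^{\kappa+2}\,d\pi_0\ge c$. This is the first claim. The second follows from the same display and the bound $\log^+|v|\le|v|\sigma^{\kappa+2}+(\kappa+2)\log(1/\sigma)$. □

### A.2 Proofs for Section 2

*Proof of Proposition 2.* The right derivative $\psi'_+$ increases from $-c(1-\tau)$ to $c\tau$, for some $c>0$ and $\tau\in(0,1)$. Let $-Z$ have the distribution function $\psi_+'/c+1-\tau$. Then

$$\psi(r)=c\,\mathbb E[\psi_\tau(r+Z)-\psi_\tau(Z)],$$

because both sides are convex, vanish at $0$, and have the same right derivative. Hence

$$L^\star(y,t)=c\,\mathbb E[\psi_\tau(y+Z-t)-\psi_\tau(y+Z)].$$

The integrand is bounded by $|t|$, so Fubini's theorem gives i) and ii).

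For iii), fix $u$, put $u':=\min\{u,1-u\}/3$, and write $z_u$ for the quantiles of $Z$. By a union bound, the conditional $u$-quantile of $Y+Z$ lies between $q_{u'}+z_{u'}$ and $q_{1-u'}+z_{1-u'}$. □

*Proof of Proposition 3.* Theorem 7 of Christmann *et al.* [2009] bounds $\|f_{\mathrm D,\lambda}-f_{\mathrm P,\lambda}\|_{\mathcal H}$ by $1/\lambda$ times the norm of a centred mean of $n$ i.i.d. $\mathcal H$-valued variables. These variables are bounded by the Lipschitz constant of $\psi$.

By Hoeffding's inequality in Hilbert spaces (their Theorem 17), the probability that this bound exceeds a fixed $\varepsilon$ is at most $\exp(-c_\varepsilon\lambda_n^2n)$ for large $n$. This tends to zero, and it is summable under the stronger condition. Finally, $\|\cdot\|_\infty\le\|\cdot\|_{\mathcal H}$. □

*Proof of Proposition 4.* *i)* We have $k(x,x')=w(x)w(x')\sum_j(2x)^j(2x')^j/\Lambda_j$. Accordingly, $\mathcal H$ consists of the functions $w\sum_ja_j(2x)^j$ with finite squared norm $\sum_ja_j^2\Lambda_j$; see Steinwart *et al.* [2006].

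The coefficient of $(2x)^{j-2l}$ in $T_j$ has modulus at most $\binom{j-l}l$, and $\binom{j-l}{l}^2\le j!/((j-2l)!\,l!^2)$. Therefore

$$\|wT_j\|^2_{\mathcal H}\le\Lambda_j\sum_{l\ge0}\frac{(2\gamma^2)^{-2l}}{l!^2}\le C\Lambda_j.\tag{8}$$

Since $\ell_j=2\lambda\langle f,wT_j\rangle_{\mathcal H}$, the bound for $\ell_j$ follows.

Next write $F=\sum_j a_j(2x)^j$. Expanding the powers of $2\cos\theta$ gives $|c_j|\le2\sum_l\binom{j+2l}l|a_{j+2l}|$. Moreover, $(j+2l)!\,j!/(j+l)!^2\le\binom{2l}{l}\le4^l$. By the Cauchy–Schwarz inequality,

$$c_j^2\le4\|f\|^2_{\mathcal H}\sum_l\frac{\binom{j+2l}l^2}{\Lambda_{j+2l}}\le\frac{4\|f\|^2_{\mathcal H}}{\Lambda_j}\sum_l\frac{\gamma^{-4l}}{l!^2}.$$

*ii) and iii)* Let $U:=1+\|F\|_\infty$, so that $E\le U$. For fixed $K$ and small $\lambda$, the definition of $N$ gives

$$\lambda\Lambda_j\ge(2\gamma^2N)^{j-N-1}\quad(j>N),\qquad\lambda\Lambda_j\le(\gamma^2N)^{-K}\quad(j\le N-K).$$

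Thus i) yields

$$\sum_{j>N+K}j^2|c_j|+\sum_{j\le N-K}|\ell_j|\le C_K\sqrt U\,N^{2-K/2}.\tag{9}$$

Integrating (4) and using $E\ge0$, we obtain

$$\int|f|\,d\mu\le C\int\min\{G_0,U\}\,d\mu\le CU^{1-\alpha}.$$

By (9), for a suitable fixed $K$ the truncation of $F$ at degree $N+K$ is within $UN^{-2b-1}$ of $F$. Applying Lemma 9 iii) to this truncation gives

$$U\le1+CN^{2b}U^{1-\alpha}+CU/N.$$

Hence $U\le CN^{2b/\alpha}$, and ii) follows. Inserting this bound in (9) and increasing $K$ proves iii). □

### A.3 Proofs for Section 3

*Proof of Theorem 5.* By Propositions 2 and 3, it suffices to treat the pinball loss and to show that $\operatorname{dist}(f_{\mathrm P,\lambda},\mathcal M)\to0$ in $\mu$-measure as $\lambda\to0$.

We may assume $s<1$. Apply Proposition 4 with $\alpha=s$ and $A=3+2b/s$, and put

$$M:=N+K,\qquad p:=\sum_{j\le M}c_jT_j,\qquad g_u:=q_u/w.$$

Then $\|F-p\|_\infty\to0$. On the circle we have $\ell(v)=\int hv\varrho$ with $\varrho:=\frac12wm\sigma^\kappa$. This function satisfies $\varrho\asymp\sigma^\kappa$ and $|\varrho'|\le C\varrho/\sigma$.

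*Step 1: the weight.* Define

$$G:=1+\sum_{j\ge2}\delta_j\big(|g_{1/j}|+|g_{1-1/j}|\big),$$

with $\delta_j>0$ so small that $G\in L_s(\mu)$. By monotonicity in $u$, we have $|g_u|\le C_uG$ for every $u$.

The condition $s>\alpha^*$ is equivalent to $\kappa(1-s)<2s-1$. We can therefore choose $r<1$ so close to $1$ that $s_0:=1/(1+r)$ satisfies $\kappa s_0(1-s)<s-s_0$. Hölder's inequality gives

$$\int(G\sigma^\kappa)^{s_0}\le\Big(\int G^s\sigma^\kappa\Big)^{s_0/s}\Big(\int\sigma^{-\kappa s_0(1-s)/(s-s_0)}\Big)^{1-s_0/s}<\infty.$$

This is the only place where the value of $\alpha^*$ is used. Let

$$V:=1+(G\sigma^\kappa)^{s_0},\qquad d\nu:=V^{-r}\sigma^\kappa\,d\theta.$$

Since $G\sigma^\kappa\le V^{1+r}$, we have $G\in L_1(\nu)$. Hence every $g_u$ can be approximated in $L_1(\nu)$ by cosine polynomials.

Fix $\varepsilon\in\{1/2,1/3,\dots\}$. In the rest of this proof $C$ is independent of $\varepsilon$, and $o(1)$ refers to $\lambda\to0$ with $\varepsilon$ fixed. Put

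$$R:=\varepsilon M,\qquad J:=\lfloor\varepsilon^{\kappa+2}M\rfloor.$$

Take $\phi,\tilde\phi$ from Lemma 11, define $W$ by (7), and set

$$S:=\int|p|W.$$

Note that $W\le2^\kappa$ and that $W\to\phi_\infty\sigma^\kappa$ in measure.

Let $B$ consist of the points where $\sigma<\varepsilon/M$, together with those where $V$ exceeds $1/\varepsilon$ times its mean over the cell. This set is $2\varepsilon$-sparse. By Lemma 11 iv), $W\le C_\varepsilon V^{-r}\sigma^\kappa$ outside $B$. Dominated convergence and $\phi_\infty\le V^{-r}$ now show that

$$\int_{B^c}vW\le\int v\,d\nu+o(1)\qquad\text{for each fixed }0\le v\in L_1(\nu).\tag{10}$$

The constant $C_\varepsilon$ serves only for domination and does not appear in (10).

*Step 2: a cancellation.* We claim that

$$M^{-1}|\ell(p'\tilde\phi)|\le C\varepsilon(S+1)+o(1).\tag{11}$$

By Lemma 11 iii), the function $\tilde\phi\varrho$ is Lipschitz, $|\tilde\phi\varrho|\le CW$, and $|(\tilde\phi\varrho)'|\le CJW$. Integration by parts therefore gives

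$$\frac1M\Big|\int v'\tilde\phi\varrho\Big|\le C\varepsilon S\qquad\text{for every Lipschitz }v\text{ with }|v|\le|p|.\tag{12}$$

Let $\chi_u:=1_{\{\tau-h\ge u\}}$. Because $0\le\tau-h\le1$,

$$\Big|h-\tau+\varepsilon\sum_{0<j<1/\varepsilon}\chi_{j\varepsilon}\Big|\le\varepsilon.$$

Replacing $h$ by $\tau-\varepsilon\sum_j\chi_{j\varepsilon}$ changes the left side of (11) by at most $C\varepsilon S$, by Lemma 9 i). The constant $\tau$ is handled by (12) with $v=p$. It therefore suffices to bound $M^{-1}|\int\chi_up'\tilde\phi\varrho|$ by the right side of (11) for each $u=j\varepsilon$, with $C$ independent of $u$.

Choose a cosine polynomial $g^0$, independent of $\lambda$, with $\int|g_u-g^0|\,d\nu\le\varepsilon^3$. Put

$$z:=p-g^0,\qquad v:=z_+-(-g^0)_+,\qquad\zeta:=|g_u-g^0|+\|F-p\|_\infty.$$

Then $|v|\le|p|$, and almost everywhere

$$\chi_up'=v'+(\chi_u-1_{\{z>0\}})z'+O(\|(g^0)'\|_\infty).$$

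The first term is covered by (12). The last contributes $o(1)$ after division by $M$.

Where $|z|>\zeta$, the difference $F-g_u$ has the same strict sign as $z$, so the middle term vanishes by (3). Its contribution is thus at most

$$\frac CM\int_B|z'|W+\frac CM\int_{\{|z|\le\zeta1_{B^c}\}}|z'|W\le\frac{C\varepsilon}M\int|z'|W+\frac C{\varepsilon^2}\int_{B^c}\zeta W,$$

by Lemmas 9 and 10. Here $M^{-1}\int|z'|W\le CS+o(1)$, and (10) gives $\int_{B^c}\zeta W\le\varepsilon^3+o(1)$. This proves (11).

*Step 3: the test function.* We claim that

$$\ell(p\phi)\ge-C\varepsilon(S+1)-o(1).\tag{13}$$

Fix $\eta\in C_c^\infty(-2,2)$ with $\eta(y)=y$ on $[-1,1]$, and define

$$\vartheta_j:=\frac jM+\varepsilon\,\eta\Big(\frac{M-j}R\Big),\qquad\tilde p:=\sum_{j=0}^M\vartheta_jc_j\sin j\theta.$$

The numbers $\vartheta_j$ are bounded, and $\vartheta_j=1$ for $M-R\le j\le M$. The product formulas for sine and cosine give

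$$\ell(p\phi+\tilde p\tilde\phi)=\sum_{j=0}^M\sum_{l=0}^Jc_j\beta_l\Big(\frac{1+\vartheta_j}2\,\ell_{|j-l|}+\frac{1-\vartheta_j}2\,\ell_{j+l}\Big).$$

For small $\lambda$ we have $J+2K\le R$ and $J\le N-K$. In particular, $\vartheta_j\ne1$ implies $j+l\le N-K$. By Proposition 4, all terms in which $\ell$ has index at most $N-K$ sum to $O(N^{2+2b/s-A})=o(1)$.

The remaining terms are $c_j\beta_l\ell_{j-l}$ with $N-K<j-l\le j\le N+K$. Those with $l=0$ sum to $\beta_0E+o(1)$. There are at most $4K^2$ others. By Proposition 4 i), each of them has modulus at most

$$C\beta_0E\sqrt{\Lambda_{j-l}/\Lambda_j}\le C\beta_0EN^{-1/2}.$$

Since $E\ge0$, we conclude that

$$\ell(p\phi+\tilde p\tilde\phi)\ge\beta_0E\,(1-CN^{-1/2})-o(1)\ge-o(1).\tag{14}$$

Now write $\tilde p=-p'/M+\varepsilon p_1$. The multiplier $\eta((M-j)/R)$ vanishes for $j\le0$, so (6) gives $|p_1|\le C|p|*\omega_R$.

We have $\sigma(\theta+t)\le(1+R|t|)\max\{\sigma(\theta),1/R\}$. Together with Lemma 11 ii) and iii) and the inequality $JR^{-\kappa-1}\le M^{-\kappa}$, this gives

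$$|\tilde\phi\varrho|(\theta+t)\le C(1+R|t|)^{\kappa+3}\phi(\theta)\max\{\sigma(\theta)^\kappa,JR^{-\kappa-1}\}\le C(1+R|t|)^{\kappa+3}W(\theta).$$

Hence $|\tilde\phi\varrho|*\omega_R\le CW$, and so $|\ell(p_1\tilde\phi)|\le CS$. Combining this with (11) and (14) proves (13).

*Step 4: conclusion.* Put

$$e:=h\,(g_\tau-F),\qquad\Delta:=\int_{B^c}e\,\phi\varrho.$$

By (3), $e\ge0$ and $|F|\le e/\tau_0+G_0/w$.

Choose a cosine polynomial $g^0$, independent of $\lambda$, with $\int|g_\tau-g^0|\,d\nu\le\varepsilon$. The polynomial $g^0\phi$ is uniformly bounded and has degree at most $N-K$ for small $\lambda$, so $\ell(g^0\phi)=o(1)$. By bounded convergence, $\int|g^0|W\le\int|g^0|\,d\nu+o(1)\le C+o(1)$. We have the decomposition

$$\Delta=\int_{B^c}h(g_\tau-g^0+p-F)\phi\varrho+\ell(g^0\phi)-\ell(p\phi)-\int_Bh(g^0-p)\phi\varrho.$$

Apply (10) to the first term, (13) to the third, and Lemma 9 i) to the fourth. This gives

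$$\Delta\le C\varepsilon(S+1)+o(1).$$

In the other direction, Lemma 9 i) and ii), the bound on $|F|$, and (10) give

$$S\le C\int|p|\phi\varrho\le C\varepsilon S+C\Delta+C+o(1).$$

For all sufficiently small $\varepsilon$, these two inequalities imply $S\le C+o(1)$ and $\Delta\le C\varepsilon+o(1)$. Since $B$ has measure at most $4\pi\varepsilon$ and $\phi\to\phi_\infty$ in $L_1$,

$$\limsup_{\lambda\to0}\int\min\{1,e\}\,\phi_\infty\varrho\le C\varepsilon.$$

The left side does not depend on $\varepsilon$, and $\phi_\infty\varrho>0$ almost everywhere. Hence $e\to0$ in measure.

Finally, let $\delta>0$ and $u<\tau<u'$. By (3), we have $e\ge\delta\min\{\tau-u,u'-\tau\}$ wherever $F\notin[g_u-\delta,g_{u'}+\delta]$. The measure of this set therefore tends to zero. As $u\uparrow\tau$ and $u'\downarrow\tau$, the functions $q_u$ and $q_{u'}$ converge pointwise to the endpoints of $\mathcal M$. The assertion follows. □

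*Proof of Theorem 6.* Proposition 2 replaces $\xi$ by $\xi+Z$, so we may assume $\psi=\psi_\tau$. By Proposition 3, it suffices to prove (5) for $f=f_{\mathrm P,\lambda}$ and all small $\lambda$. In this proof primes denote derivatives in $x$, and

$$\Theta:=N^{2a-2b}\ge N.$$

By l'Hôpital's rule, $\sigma^{2a}g$ has finite limits at $\pm1$, not both zero, and

$$x\sigma^2g'=2ag+o(\sigma^{-2a})\qquad(|x|\to1).\tag{15}$$

After changing $X$ to $-X$, or $(Y,\tau)$ to $(-Y,1-\tau)$, if necessary, we may assume $g\ge c\sigma^{-2a}$ near $x=1$. Since $G_0\le C\sigma^{-2a}$, Proposition 4 applies with $\alpha=b/a$ and gives

$$\|F\|_\infty\le CN^{2a},\qquad\int|f|\,d\mu\le C\Theta.\tag{16}$$

Take $K$ from Proposition 4 iii) for $A=2a+3$, and increase it by $4$. Let $p$ be the truncation of $F$ at degree $M=N+K$. Define $c^*:=\max_{|j-N|\le K}|c_j|$ and

$$S:=\int\sigma^2|f|\,d\mu,\qquad H_0:=\int h\sigma^2f\,d\mu,\qquad H_1:=\int hx\sigma^2f'\,d\mu.$$

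We shall show that $S\le C\Theta/N$ and $c^*\asymp\Theta/N$.

The function $\Gamma(y):=\mathbb E[\psi_\tau(y+\xi)-\psi_\tau(\xi)]$ is convex and $1$-Lipschitz, with limiting slopes $\tau-1$ and $\tau$. By (2), $h\in\partial\Gamma(g-f)$. The risk of $f$ is

$$\mathcal R:=\mathcal R_{L^\star,\mathrm P}(f)=\int\mathcal C\,d\mu,\qquad\mathcal C:=\Gamma(g-f)-\Gamma(g),\qquad|\mathcal C|\le|f|.$$

*Step 1: $\mathcal R\le-c\Theta$.* Fix an integer $l>a$, put $n_0:=\lfloor N/(2l)\rfloor$, and consider

$$v:=\delta N^{2a}w\,\Big(\frac{\sin(n_0\theta/2)}{n_0\sin(\theta/2)}\Big)^{2l},\qquad0<\theta\le\pi.$$

The last factor is a polynomial in $x$ of degree at most $N/2$. It is at most $\min\{1,(\pi/(n_0\theta))^{2l}\}$, and it is at least $c$ for $\theta\le1/n_0$.

Fix a sufficiently small $\delta>0$ and a sufficiently small neighbourhood of $x=1$. There we have $0\le v\le g/2$, and the slopes of $\Gamma$ on $[g/2,\infty)$ are at least $\tau/2$. Outside this neighbourhood, $v\to0$ uniformly. Hence

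$$\mathcal R_{L^\star,\mathrm P}(v)\le-\frac\tau2\int v\,d\mu+o(1)\le-c\Theta.$$

By (8), $\lambda\|v\|_{\mathcal H}^2\le CN^{4a+2}\Lambda_{\lfloor N/2\rfloor}/\Lambda_N\to0$. Comparing the regularized risks of $f$ and $v$ proves the claim.

*Step 2: an identity of Pohozaev type.* We show that

$$H_1=(2a-2b)\mathcal R+2aE+O(S)+o(\Theta).\tag{17}$$

The method is that of Pohozaev [1965]: multiply the optimality equation by a derivative of its solution and integrate by parts.

Fix $\delta\in(0,1)$ and let $\mathcal J:=\{x:\sigma\ge\delta/N\}$. By Bernstein's inequality, (16) and Proposition 4 iii), we have $\sigma|f'|\le CN^{2a+1}$. Also $\mu(\mathcal J^c)\le C(\delta/N)^{2b}$. Restricting the integrals $H_1$, $\mathcal R$ and $E$ to $\mathcal J$ therefore changes them by at most $C\delta^{2b}\Theta$. Moreover,

$$\int_{\mathcal J}\sigma^{-2a}\,d\mu\le C_\delta\Theta.\tag{18}$$

Let $h_0:=\Gamma'_+(g)$. If $y\in C^1$ and $\Gamma\circ y$ is differentiable at $x$, then $(\Gamma\circ y)'(x)=d\,y'(x)$ for every $d\in\partial\Gamma(y(x))$. The reason is that $\Gamma\circ y-d\,y$ has a minimum at $x$. Thus $\mathcal C$ is Lipschitz on $\mathcal J$, and almost everywhere

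$$x\sigma^2hf'=(h-h_0)\,x\sigma^2g'-x\sigma^2\mathcal C'.\tag{19}$$

Since the slopes of $\Gamma$ converge at $\pm\infty$, for each $\varepsilon>0$ we have $|d\,y-\Gamma(y)|\le\varepsilon|y|+C_\varepsilon$ whenever $d\in\partial\Gamma(y)$. Taking $y=g-f$ and $y=g$ gives

$$|(h-h_0)g-\mathcal C-hf|\le\varepsilon(2|g|+|f|)+2C_\varepsilon.$$

Together with (15), (16) and (18), this yields, for fixed $\delta$,

$$\int_{\mathcal J}(h-h_0)\,x\sigma^2g'\,d\mu=2a\int_{\mathcal J}(\mathcal C+hf)\,d\mu+o(\Theta).$$

For the last term of (19), note that $(xm\sigma^{2b})'=(-2b+O(\sigma^2))\,m\sigma^{2b-2}$. Integration by parts gives

$$-\int_{\mathcal J}x\sigma^2\mathcal C'\,d\mu=-2b\int_{\mathcal J}\mathcal C\,d\mu+O(S)+O(\delta^{2b}\Theta).$$

The last error bounds the boundary terms, and the implied constants do not depend on $\delta$. Adding the two formulas proves (17), since $\delta$ is arbitrary.

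*Step 3: the frequency window.* We have

$$H_0=\ell(\sigma^2F),\qquad H_1=\ell(x\sigma^2F')-2\gamma^{-2}\ell(x^2\sigma^2F).$$

With the convention $T_{-j}=T_j$,

$$4\sigma^2T_j=2T_j-T_{j-2}-T_{j+2},\qquad4x\sigma^2T_j'=j(T_{j-2}-T_{j+2}).$$

Likewise, $x^2\sigma^2T_j$ is a combination of $T_{j-4},\dots,T_{j+4}$ with bounded coefficients.

Insert $F=\sum_j c_jT_j$. By the choice of $K$, the terms with $|j-N|>K$ contribute $o(1)$ to $E$, $H_0$ and $H_1$. Since $|\ell_j|\le1$,

$$E+|H_1|/N\le Cc^*+o(1).\tag{20}$$

The same formulas give

$$4\sigma^2T_j-\frac4Nx\sigma^2T_j'=2(T_j-T_{j-2})+\frac{N-j}N(T_{j-2}-T_{j+2}).$$

For $|j-N|\le K$, Proposition 4 i) shows $|c_j\ell_{j-2}|\le CE/N$. Hence

$$H_0-\frac{H_1}N\ge\frac E2\Big(1-\frac CN\Big)-\frac{Cc^*}N-o(1)\ge-\frac{Cc^*}N-o(1).\tag{21}$$

*Step 4: the sizes of $S$ and $c^*$.* Lemma 12 gives

$$c^*\le CS+o(1).\tag{22}$$

Because $2a\ge2b+1$,

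$$\min\{G_0,|f|\}\le C\min\{\sigma^{-2a},N^{2a}\}\le C\sigma^{-2b-1}\,\Theta/N.$$

Multiply (4) by $\sigma^2$ and integrate. As $\int\sigma^{1-2b}\,d\mu<\infty$, we obtain

$$\tau_0S\le-H_0+C\Theta/N.\tag{23}$$

By (16), each of $S$, $E$ and $|\mathcal R|$ is at most $C\Theta$. By (17) and (22), so are $|H_1|$ and $c^*$. Now (21) and (23) improve the bound on $S$ to $S\le C\Theta/N$. By (22) and (20), $c^*$ and $E$ are then also at most $C\Theta/N$.

Returning to (17) and using Step 1, we find $H_1\le-c\Theta$. By (20), this forces $c^*\ge c\Theta/N$. Altogether,

$$S\le CN^{2a-2b-1},\qquad c^*\asymp N^{2a-2b-1}.\tag{24}$$

*Step 5: conclusion.* The upper bound in (5) follows from (24) and Markov's inequality.

For the lower bound we may assume that $f_0$ is bounded, after changing it on a set of arbitrarily small measure. Let $g^0$ be the Fejér mean of $f_0/w$ of degree $\lfloor N/2\rfloor$. These means are uniformly bounded and converge to $f_0/w$ in measure.

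The polynomial $v:=(p-g^0)/c^*$ satisfies the hypothesis of Lemma 12, and $\int\sigma^2|v|\,d\mu\le C$ by (24). Thus

$$\mu(|v|<1/t)\le C/\log t,\qquad t>1.$$

Finally, $(f-f_0)/c^*-wv\to0$ in measure, and $w$ is bounded away from zero. This proves (5). □

*Proof of Corollary 7.* The tail bound in ii) gives $\mathbb E|Y|^s<\infty$ for all $s<\alpha$. Hence i) implies ii) by Theorem 5. Statement ii) includes both the Pareto and the stable case.

Conversely, let $\alpha\le\alpha^*$, so that $a:=b/\alpha\ge b+1/2$. Take $Y=g(X)$, where $g$ is the increasing function that maps $\mu$ to the prescribed law. By Assumption 1 iii), $\mathcal M(x)=\{g(x)\}$.

In the Pareto case, $g(x)=\mu([x,1])^{-1/\alpha}$. Then $(1-x^2)^{a+1}g'(x)$ has a positive limit at $1$ and limit $0$ at $-1$.

A symmetric stable law with $\alpha<2$ has a positive continuous density that is asymptotic to a constant multiple of $|y|^{-\alpha-1}$; see Zolotarev [1986]. The derivative $g'(x)$ is the density of $\mu$ at $x$ divided by this density at $g(x)$. Hence $(1-x^2)^{a+1}g'(x)$ has positive finite limits at both endpoints.

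In either case, Theorem 6 with $f_0=g$ shows that (1) fails. □
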